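# The Price of Drift: Local Bandit Learning on Dynamic Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a graph with one-way arcs may change before an agent that sees only its own neighborhood can no longer learn on it efficiently. Suppose the graph has $n$ nodes, is strongly connected in every round, and undergoes $\beta$ arc changes per round, all fixed in advance. With $K=2+\beta n^2$, the optimal worst-case time to reach an arm is $n^2\,2^{\Theta(\min\{n,\,K\log K\})}$. Learning within a polynomial horizon is therefore possible exactly when $\beta=O(\log n/(n^2\log\log n))$. If connectivity is promised only over blocks of $\alpha$ rounds, the same exponent holds up to a sharp threshold at $\alpha\beta=1$, beyond which the time is exponential in $n$. The lower bound applies to every randomized local policy, with unlimited memory and known rewards. The matching algorithm erases random parts of its own map and does not need to know $\beta$. In contrast, an agent that sees the whole of each strongly connected snapshot needs only $O(n\log n)$ rounds at any rate of change.

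## 1 Introduction

Imagine a boat searching a flooded district for the best site for a radio relay. Currents make many channels passable in one direction only, and drifting debris keeps opening some and closing others. The pilot sees the channels that leave her current position and may anchor for as long as she likes. A wrong turn cannot be undone. It forces a long detour, during which her map goes out of date.

Chakraborty, Rege, Monteleoni and Chen [1] modeled such tasks as bandit problems whose arms are the nodes of a changing undirected graph. They asked which structural and temporal properties allow a local agent to learn, and proposed two: recurrent reachability and temporal stability. They showed that an environment which reacts to the agent can defeat it if stability is dropped. They left open whether a sequence fixed in advance can do so [1, Remark 2].

For connected undirected snapshots, results on random walks show that stability is not needed. A walk that crosses each available edge with probability $1/(2n)$ reaches any node in $O(n^3)$ expected rounds, however fast the graph changes [5, 6]. This argument fails with one-way arcs, where a random walk can take exponential time even on a static graph. An agent that builds a map needs only $O(n^2)$ rounds on a static graph [8], but a map is useful only while it remains accurate. This leads to our question:

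> *When moves can be irreversible, how much temporal stability does a local learner need, and what does it pay for having less?*

The answer depends on $\beta n^2$, the number of arc changes during one survey of the graph. For strongly connected snapshots it is as follows.

| Arc changes per round, $\beta$ | Optimal time to reach an arm |
|---|---|
| $O(1/n^2)$ | $\Theta(n^2)$ |
| $O\big(\log n/(n^2\log\log n)\big)$ | polynomial, and only in this range |
| $n^{\delta-2}$, with $0<\delta<1$ | $2^{\Theta(n^\delta\log n)}$ |
| $\Omega\big(1/(n\log n)\big)$ | $2^{\Theta(n)}$ |

Our main contribution is the lower bound. To our knowledge, it is the first superpolynomial bound against all local policies on strongly connected sequences fixed in advance. We match its exponent, up to a constant factor, with a simple algorithm. We extend both bounds to recurrent reachability over blocks and derive the consequences for regret. Finally, we show that locality causes the hardness and that spectral conditions do not remove it.

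## 2 Model and Problem Formulation

We follow the model of [1] and allow edges to be directed.

### 2.1 Bandit Learning on Dynamic Directed Graphs

The arms form a set $A=\{1,\dots,n\}$ with $n\ge2$. Arm $a$ gives independent rewards in $[0,1]$ with unknown mean $\mu(a)$. The best arm $a^*$ is unique, and $\Delta(a)=\mu(a^*)-\mu(a)$.

The environment is a sequence of directed graphs $G_t=(A,E_t)$. It is *oblivious*, meaning that it is fixed before play begins. Let $N_t(u)$ be the set of out-neighbors of $u$ in $G_t$. In round $t$ the agent stands at $a_{t-1}$, observes $N_t(a_{t-1})$, and chooses $a_t\in N_t(a_{t-1})\cup\{a_{t-1}\}$. It then receives a reward from $a_t$.

A *local policy* is any randomized rule for making these choices from the observed history. Memory and computation are unrestricted. The regret is
$$R(T)=\sum_{t=1}^T\big(\mu(a^*)-\mu(a_t)\big).$$

### 2.2 Reachability, Stability and Navigation Time

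Divide time into consecutive *blocks* of $\alpha$ rounds. A *change* is the insertion or deletion of one arc.

**Definition 1 ($(\alpha,\beta)$-Admissible Sequence).** *For an integer $\alpha\ge1$ and a real $\beta\ge0$, a sequence is $(\alpha,\beta)$-admissible if it satisfies both conditions below.*

- *(a)* ***Recurrent Reachability:*** *The union of the graphs in each block is strongly connected.*
- *(b)* ***Temporal Stability:*** *For all $s<t$, we have $\sum_{r=s+1}^t|E_r\,\triangle\,E_{r-1}|\le\beta(t-s)+4$.*

The additive constant permits isolated changes when $\beta$ is small. In [1], stability is measured by the spectral drift of a random walk matrix. We count changes because, with one-way arcs, even spectral drift of the smallest possible nonzero order allows exponential hardness (Proposition 1).

**Definition 2 (Navigation Time).** *$H(n,\alpha,\beta)$ is the infimum, over local policies that are told a target node, of the worst-case expected time to reach it. The worst case is over admissible sequences, starting nodes and targets.*

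Our bounds are stated in terms of $K=2+\beta n^2$ and
$$
\Lambda=\begin{cases}\min\{n,\;K\log_2K\}&\text{if }\alpha\beta<1,\\ n&\text{if }\alpha\beta>1.\end{cases}\tag{1}
$$
Throughout, we fix $\varepsilon\in(0,1)$ and assume $|\alpha\beta-1|\ge\varepsilon$. The letters $c,C$ denote positive constants that depend only on $\varepsilon$ and may differ between occurrences.

## 3 A Family of Local Navigation Algorithms

We first give two routines for reaching a target $z$, one for slow change and one for arbitrary change. Each starts at the first round of a block and halts as soon as the agent is at $z$. We then combine them into a bandit algorithm.

### 3.1 Exploration with Random Forgetting

The first routine keeps a map in which every node is either *blank* or carries a *record* of its out-neighbors. The agent heads for the nearest blank node, as in greedy exploration [8, 9]. When the map shows no route to one, either some record is wrong or the current graph is not strongly connected. Rechecking every record could take $n^2$ rounds and let more errors accumulate, so the agent guesses where the error is.

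**Algorithm 1: FORGET$(k,z)$, for $1\le k\le n$**

Partition $A$ into $k$ groups of at most $\lceil n/k\rceil$ nodes, and make every node blank. Run for $T_k=\alpha(k+\lceil4n^2/\alpha\rceil)$ rounds. In each round $t$ in which the agent is awake, at node $u$:

1. Set the record of $u$ to $N_t(u)$.
2. If some blank node is reachable from $u$ along recorded arcs, take one step on a shortest recorded path to a nearest one.
3. Otherwise the agent is *stuck*. It stays at $u$ and tosses a fair coin.
   - Heads: make all nodes of a uniformly random group blank.
   - Tails: sleep at $u$ until the current block ends.

### 3.2 Exploration of a Random Subset

When the graph changes too quickly for a map to help, the agent guesses which nodes its route should use. It need not guess their order or the times of its moves.

**Algorithm 2: SUBSET$(z)$**

1. Form a set $S$ that contains $z$, omits the current node, and contains every other node independently with probability $1/2$.
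2. For $n\alpha$ rounds, move to any out-neighbor in $S$ not yet visited during this call. Stay put when there is none.

### 3.3 Navigation and Elimination

A random choice between the routines removes the need to know $\beta$.

**Algorithm 3: NAV$(z)$**

Wait for the start of a block. Then repeat the following *trial* until the agent is at $z$. Draw $k\ge1$ with probability $2^{-k}$. Run FORGET$(k,z)$ if $k\le n$, and SUBSET$(z)$ otherwise.

The bandit algorithm is standard phased elimination [14], with NAV carrying the agent between arms.

**Algorithm 4: NAV-ELIM$(T)$**

All arms start active. In phase $j=1,2,\dots$, while at least two arms are active:

1. For each active arm $a$, run NAV$(a)$ and then play $a$ for $\lceil2\cdot4^j\ln T\rceil$ rounds. Let $\hat\mu_j(a)$ be the mean of these samples.
2. Deactivate every arm whose estimate is more than $2^{1-j}$ below the largest estimate.

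When one arm remains, reach it with NAV and stay there.

## 4 Main Theoretical Results

We state the navigation bounds first and then their consequences for regret. The proofs appear in the appendices.

### 4.1 Guarantees for Navigation

**Theorem 1 (Upper Bound).** *On every $(\alpha,\beta)$-admissible sequence, NAV$(z)$, started at any round and any node, reaches $z$ in expected time at most*
$$\bar H=(n^2+\alpha)\,2^{C\Lambda}.$$

**Theorem 2 (Lower Bound).** *For $n\ge C$ there are a starting node, a target $z$, a distribution on $(\alpha,\beta)$-admissible sequences, and an integer*
$$L\ge c\,(n^2+\alpha)\,2^{c\Lambda}$$
*such that every local policy reaches $z$ within $L$ rounds with probability at most $1/2$. The policy may know both $z$ and the distribution.*

Averaging over the distribution gives $H\ge L/2$. The two theorems therefore yield our main result.

**Corollary 1 (The Price of Drift).** *For $n\ge C$,*
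$$c\,(n^2+\alpha)\,2^{c\Lambda}\;\le\;H(n,\alpha,\beta)\;\le\;(n^2+\alpha)\,2^{C\Lambda}.\tag{2}$$

### 4.2 Guarantees for Regret

Let $R^*(T)$ be the minimax expected regret of local policies over all admissible sequences and reward distributions.

**Theorem 3 (Regret).** *For $T\ge2$, NAV-ELIM satisfies*
$$\mathbb E[R(T)]=O\Big(\sum_{a\ne a^*}\frac{\log T}{\Delta(a)}+\bar H\sum_{a\ne a^*}\log\frac2{\Delta(a)}\Big).\tag{3}$$
*Moreover, for $n\ge C$,*
$$c\min\big\{T,\ \sqrt{nT}+(n^2+\alpha)2^{c\Lambda}\big\}\;\le\;R^*(T)\;\le\;C\big(\sqrt{nT\log T}+n\bar H\log T\big).\tag{4}$$

**Corollary 2 (Threshold for Efficient Learning).** *Let $\alpha=1$ and let $\beta=\beta(n)$ be arbitrary. There is a polynomially bounded horizon $T(n)$ with $R^*(T(n))=o(T(n))$ if and only if*
$$\beta=O\Big(\frac{\log n}{n^2\log\log n}\Big).$$

### 4.3 Discussion: What Makes Local Learning Hard

Bound (3) separates learning from navigation, as proposed in [1], and its navigation term does not grow with $T$. An admissible oblivious sequence thus cannot force linear regret forever. By (4), it can do so for $(n^2+\alpha)2^{\Theta(\Lambda)}$ rounds.

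Spectral conditions do not prevent this. Let $M_t$ be the canonical walk of [1], which moves from $u$ to a uniform element of $N_t(u)\cup\{u\}$.

**Proposition 1 (Spectral Conditions Do Not Suffice).** *For $\alpha=1$ and $\beta=1/n$, where $L=2^{\Omega(n)}$, the sequences in Theorem 2 can be chosen so that every eigenvalue of $M_t$ other than $1$ has modulus at most $3/4$, and $\|M_t-M_{t-1}\|_2\le6/n$.*

Any change to any graph gives $\|M_t-M_{t-1}\|_2\ge1/n$, so this drift has the smallest possible order. What does remove the hardness is a view of the whole graph.

**Proposition 2 (The Role of Locality).** *Let $\alpha=1$.*

- *(a) An agent that sees all of $G_t$ in round $t$ can reach any target in $O(n\log n)$ expected rounds, for every $\beta$.*
- *(b) Let $\beta=1/n$ and $1\le r\le cn$. An agent that sees $N_t(v)$ for all $v$ at directed distance less than $r$ from it needs $2^{\Omega(n/r)}$ expected rounds in the worst case.*

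## 5 A Hard Environment: The Tower of Forks

The lower bounds rest on one construction. Its integer parameters are a corridor length $\ell$, widths $b_0$ and $b$, a depth $d$, and a period $\tau$.

**Nodes.** There is a *corridor* $v_1,\dots,v_\ell$, a sequence of *forks* $0,\dots,d$, and a target $z$. Fork $i$ consists of a center $w_i$ and a set of *branches*. Fork $0$ has $b_0$ branches, and every other fork has $b$. We write $w_{d+1}=z$. All remaining nodes form the *pool*, where the agent starts.

**Permanent arcs.** Every node has an arc to every pool node other than itself. Every pool node has an arc to $v_1$. The corridor is the path $v_1\to\dots\to v_\ell\to w_0$. Each center has an arc to each of its own branches.

**Moving arcs.** At any time, exactly one branch of fork $i$ is its *key* and has an arc to $w_{i+1}$. Keys are initially uniform. The key of fork $i$ is redrawn uniformly at the start of round $j\tau+1$ whenever $j$ is an odd multiple of $2^i$. All draws are independent.

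Every snapshot is strongly connected. Each $j$ is an odd multiple of just one power of two, so the number of changes in any interval $(s,t]$ is at most
$$2(t-s)/\tau+2.\tag{5}$$

**Why it is hard.** An agent on a wrong branch has two options. It can wait for the key to come to it, which takes at least about $2^i\tau$ rounds at fork $i$. It can also return through the corridor, but then it must pass the lower forks again, and their keys move more often.

The exponent $K\log K$ arises as follows. Take $\ell,b_0\approx n$ and $\tau\approx n^2/K$. The agent makes about $m\approx n/K$ trips per period, so it finds the key of fork $0$ with probability about $1/K$. Such a success buys at most $m$ guesses higher up. If $b\approx m/\log K$, these guesses solve about $\log K$ forks, so each fork costs a constant factor in probability. There is room for $n/b\approx K\log K$ forks. Appendix A makes this accounting rigorous.

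## 6 Related Work

Zhang et al. [4] studied bandits on a static graph. The dynamic model is due to [1], with sequels on random graph processes [2] and on sequences with a common stationary distribution [3]. All of these concern undirected graphs.

Avin et al. [5] showed that the simple random walk can be exponentially slow on undirected dynamic graphs while a max-degree walk is polynomial. Shimizu and Shiraga [6] gave sharper bounds. The closest work to ours is that of Denysyuk and Rodrigues [7], who consider oblivious, strongly connected directed sequences. They prove a polynomial cover time when in-degrees equal out-degrees and leave general digraphs open. Foerster and Wattenhofer [8] give the quadratic bounds for online search in static digraphs. Sudo et al. [9] find the stability needed for deterministic exploration of undirected graphs. Garlet Milani et al. [10] study directed exploration when the sequence is known in advance.

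Exponential lower bounds based on combination locks are known for episodic MDPs with adversarial transitions [11, 12]. Those settings impose neither recurrent connectivity nor slow drift. Variation-budget bounds for drifting MDPs [13] are linear in $T$ when changes occur at a fixed positive rate.

Our tower is also a combination lock, with its digits reset on different time scales. Its analysis is a Peierls-type union bound, and the balance inequality behind it resembles parking on trees [17]. Algorithm 2 is in the spirit of color coding [16].

## 7 Conclusion

With irreversible moves, temporal stability governs the cost of local learning even when the environment is oblivious. The exponent of that cost is $\Lambda$, up to constant factors.

Several questions remain. We have not matched the constants in the exponent or treated $\alpha\beta=1$, and the navigation terms in (4) differ by a further factor $n\log T$. Our lower bounds rely on one-way arcs, so they do not determine the best polynomial for undirected graphs. We also do not know whether Proposition 2(b) is tight.

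## References

[1] S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen. Bandit learning on dynamic graphs. *ARLET Workshop*, 2025.

[2] S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen. Flickering multi-armed bandits. arXiv:2602.17315, 2026.

[3] S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen. Learning from local walks on dynamic graphs with bandit feedback. arXiv:2607.10571, 2026.

[4] T. Zhang, K. Johansson, and N. Li. Multi-armed bandit learning on a graph. *CISS*, 2023.

[5] C. Avin, M. Koucký, and Z. Lotker. How to explore a fast-changing world. *ICALP*, 2008.

[6] N. Shimizu and T. Shiraga. Reversible random walks on dynamic graphs. arXiv:2102.08002.

[7] O. Denysyuk and L. Rodrigues. Random walk on directed dynamic graphs. arXiv:1101.5944, 2011.

[8] K.-T. Foerster and R. Wattenhofer. Directed graph exploration. *OPODIS*, 2012.

[9] Y. Sudo, N. Kitamura, M. Shibata, J. Nakamura, S. Tixeuil, T. Masuzawa, and K. Wada. Online graph exploration under T-interval connectivity. arXiv:2604.04619, 2026.

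[10] M. Garlet Milani, L. Picasarri-Arrieta, C. Tang, and H. Wu. The directed temporal exploration problem. arXiv:2609.34339, 2026.

[11] Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. *ICML*, 2021.

[12] O. Schlisselberg, T. Lancewicki, and Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.

[13] W. C. Cheung, D. Simchi-Levi, and R. Zhu. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. *ICML*, 2020.

[14] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[15] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[16] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4), 1995.

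[17] D. Aldous, A. Contat, N. Curien, and O. Hénard. Parking on the infinite binary tree. *Probability Theory and Related Fields*, 2023.

## A Appendix: The Lower Bound

This appendix proves Theorem 2. Lemma 1 removes the adaptivity of the agent, and Lemma 2 counts its guesses. Lemma 3 combines them, after which we choose the parameters.

### A.1 Cells, ranks and visits

Consider the first $2^d\tau$ rounds of the tower. By conditioning on the agent's random bits, we may assume that its policy is deterministic.

The redraws of fork $i$ cut these rounds into intervals. A *cell* $x=(i,I)$ consists of a *level* $i$ and one such interval $I$, so each cell has its own independent key. There is a single cell of level $d$, called the *root*. A cell of level $0$ lasts at most $2\tau$ rounds.

For $i\ge1$, the *children* of $(i,I)$ are the cells of level $i-1$ whose intervals meet $I$. Exactly two odd multiples of $2^{i-1}$ lie between consecutive odd multiples of $2^i$, and one lies below $2^i$. Hence each cell has at most three children.

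The agent *inspects* a branch in round $t$ if $a_{t-1}$ is that branch. For a cell $x=(i,I)$, list the branches of fork $i$ in order of first inspection during $I$, followed by the uninspected ones in label order. The *rank* $U_x$ is the position of the cell's key in this list. The cell is *solved* if its key is inspected during $I$.

**Lemma 1 (Independent Ranks).** *The ranks are independent. They are uniform on $\{1,\dots,b_0\}$ at level $0$ and on $\{1,\dots,b\}$ at the other levels.*

*Proof.* The run can be replayed from the ranks alone. The only observations that depend on the keys are made during inspections. An inspected branch is the key of its cell $x$ exactly when it is the $U_x$-th distinct branch inspected in that cell.

The ranks therefore determine the trajectory, then the lists, and then the keys. So the map from key assignments to rank vectors is injective. Its domain and codomain have the same finite size, so it is a bijection and preserves the uniform distribution. □

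A *visit* to fork $i$ is a maximal run of consecutive rounds $t$ in which $a_{t-1}$ belongs to fork $i$. For $x=(i,I)$, define three counts:

- $V_x$ is the number of visits to fork $i$ that meet $I$.
- $J_x$ is the number of rounds of $I$ in which the agent enters $w_i$ from outside the fork.
- $P_x$ is the number of rounds of $I$ in which it moves from the key to $w_{i+1}$.

**Lemma 2 (Balance).** *Every solved cell satisfies $U_x-1+P_x\le V_x\le1+J_x$ and $U_x\le V_x$. Every unsolved cell has $P_x=0$.*

*Proof.* A fork can be entered only at its center, and no arc leads from a branch to another node of the same fork. Each visit therefore inspects at most one branch.

In a solved cell, at least $U_x$ distinct branches are inspected, so $U_x\le V_x$. The $U_x-1$ wrong branches listed before the key use distinct visits. Each of the $P_x$ passages ends a further visit, whose branch is the key. This gives $U_x-1+P_x\le V_x$.

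At most one visit contains the first round of $I$. Every other visit that meets $I$ follows an entry made during $I$, so $V_x\le1+J_x$. Finally, a passage requires an inspection of the key. □

### A.2 The tower is rarely climbed

**Lemma 3 (Tower Lemma).** *Let $d\ge1$ and $b\ge1200$. Suppose that $V_x\le m$ always holds for cells of level $0$, and that*
$$\min\{1,\,m/b_0\}\cdot e^{600m/b}\le2.\tag{6}$$
*Then the agent reaches $z$ within $2^d\tau$ rounds with probability at most $1/2$.*

*Proof.* Call a set $S$ of cells *rooted* if it contains the root and each of its other members is a child of a member. Let $S_i$ be its cells of level $i$, and let $S_+=S\setminus S_0$.

**Step 1: Success produces a witness.** Suppose the agent reaches $z$. Then the root is solved. Let $S$ be the smallest set that contains the root and all solved children of its members. This set is rooted, and all its cells are solved. Put $\Pi_i=\sum_{x\in S_i}P_x$.

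Fix $i\ge1$. An entry into $w_i$ during a cell of $S_i$ is a passage of a solved child of that cell, and this child lies in $S_{i-1}$. Cells of the same level have disjoint intervals, so $\sum_{x\in S_i}J_x\le\Pi_{i-1}$. Lemma 2 now gives
$$\sum_{x\in S_i}(U_x-2)\le\Pi_{i-1}-\Pi_i.$$
At level $0$, Lemma 2 gives $P_x\le m$ and $U_x\le m$. Summing over $i=1,\dots,d$, we obtain
$$\sum_{x\in S_+}(U_x-2)\le m|S_0|\qquad\text{and}\qquad U_x\le m\ \text{ for all }x\in S_0.\tag{7}$$

**Step 2: A fixed set is rarely a witness.** Fix a rooted set $S$ with $|S_+|=s$. Then $|S_0|\le3s$. Let $\theta=600/b\le1/2$. For $x\in S_+$,
$$\mathbb E\,e^{-\theta(U_x-2)}\le\frac{e^{2\theta}}{b(e^\theta-1)}\le\frac e{600}<\frac1{200}.$$
By Lemma 1, Markov's inequality and (6), the probability of (7) is at most
$$\Big(\min\{1,m/b_0\}\,e^{\theta m}\Big)^{|S_0|}\,200^{-s}\le(8/200)^s.$$

**Step 3: Union bound.** Go through the cells of $S_+$ by decreasing level, and in time order within a level. For each one, record which of its at most three children belong to $S$. This string of $s$ symbols determines $S$. There are therefore at most $8^s$ rooted sets with $|S_+|=s$. The probability that some rooted set satisfies (7) is at most
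$$\sum_{s\ge1}(64/200)^s=8/17<1/2.\qquad\square$$

### A.3 Proof of Theorem 2

In Cases 1 and 3 we take
$$\ell=b_0=\lceil n/5\rceil,\qquad d=\Big\lfloor\frac n{4(b+1)}\Big\rfloor.$$
The corridor, forks and target then use at most $0.65n+4$ nodes. For $n\ge40$, the pool has at least $n/4$ nodes. Let $\kappa=\min\{\beta n^2,n\}$.

**Case 1: $\alpha\beta\le1-\varepsilon$ and $\kappa\ge10^6$.** Take $\tau=\lceil2n^2/\kappa\rceil\le3n^2/\kappa$. Since $2/\tau\le\beta$, the sequence is admissible by (5).

Successive entries into $w_0$ are more than $\ell$ rounds apart. Hence every cell of level $0$ has
$$V_x\le2\tau/\ell+2\le32n/\kappa=:m.$$
Take $b=\lceil1200\max\{1,m/\ln\kappa\}\rceil$. Then $m/b_0\le160/\kappa$ and $e^{600m/b}\le\sqrt\kappa$, so (6) holds. Also $b+1\le1202\max\{1,32n/(\kappa\ln\kappa)\}$, which gives
$$d\ge\Big\lfloor\frac{\min\{n,\kappa\ln\kappa\}}{2\cdot10^5}\Big\rfloor\ge\frac{\min\{n,\kappa\ln\kappa\}}{4\cdot10^5}.$$
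Thus $d\ge1$ and $d\ge c\kappa$. Since either $\kappa=n$ or $K=\kappa+2$, we also have $d\ge c\Lambda$. Lemma 3 applies with
$$L=2^d\tau\ge n^2\,2^d/\kappa\ge c\,n^2\,2^{d/2}.$$
As $\alpha\le1/\beta\le n^2$, this is the required bound.

**Case 2: $\alpha\beta\le1-\varepsilon$ and $\kappa<10^6$.** Here $\Lambda$ is bounded by a constant, so we need only $L\ge c(n^2+\alpha)$.

If $\alpha\le n^2$, take $d=0$ and $\ell=b_0=\lceil n/5\rceil$, and never redraw the key. In $L=\lfloor\ell b_0/2\rfloor$ rounds, the agent enters the fork at most $b_0/2$ times. The rank of the key is uniform as in Lemma 1, so the agent succeeds with probability at most $1/2$.

If $\alpha>n^2$, take a directed cycle whose arc into $z$ is first inserted in round $\alpha$, and start the agent away from $z$. This sequence is admissible, and $L=\alpha-1$ works.

**Case 3: $\alpha\beta\ge1+\varepsilon$.** Take $\tau=\lceil2/\varepsilon\rceil\alpha$. Modify the tower so that the arc $v_\ell\to w_0$ is present only in rounds congruent to $\alpha$ or $\alpha+1$ modulo $2\alpha$. This schedule is deterministic, so the proofs of Lemmas 1–3 are unaffected.

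Each block contains exactly one such round, and the graph is strongly connected in that round. The modified arc changes at most $(t-s)/\alpha+2$ times in $(s,t]$. Adding (5) gives at most $(1+\varepsilon)(t-s)/\alpha+4$ changes, so the sequence is admissible.

A cell of level $0$ consists of at most $2\lceil2/\varepsilon\rceil$ blocks, and each block allows one entry into $w_0$. We may therefore take $m=2\lceil2/\varepsilon\rceil+1$. With $b=1200m$, condition (6) holds because $e^{1/2}<2$. For $n\ge C$ we have $d\ge\max\{1,cn\}$. Lemma 3 gives $L=2^d\tau\ge\alpha2^{cn}$. Decreasing $c$ absorbs the factor $n^2$. □

## B Appendix: Analysis for NAV

We bound the success probability of each routine and then prove Theorem 1.

**Lemma 4 (Success of FORGET).** *If at most $k$ changes occur between the first and last of its $T_k$ rounds, then FORGET$(k,z)$ reaches $z$ with probability at least $(4k)^{-k}$.*

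*Proof.* Call the record of $v$ *stale* in round $t$ if it differs from $N_t(v)$. In a stuck round, define the *lucky* outcome as follows. If some record is stale, it is to erase the group of the lowest-numbered node with a stale record. Otherwise it is to sleep.

The sequence is fixed, so with ties broken by label there is exactly one run in which all outcomes are lucky. We follow this run until it reaches $z$ or runs out of time.

**Step 1: At most $k$ stale records are destroyed.** If a stale record of $v$ is erased or overwritten, some arc leaving $v$ has changed since that record was written. Successive records of $v$ have disjoint lifetimes, so each destruction can be charged to its own change. In particular, there are at most $k$ erasures.

**Step 2: There are at most $k$ sleeps.** When the agent falls asleep, no record is stale and no blank node is reachable in the map. The set reachable in the map therefore has no outgoing arc in $G_t$. It omits $z$, which is still blank, so $G_t$ is not strongly connected.

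By recurrent reachability, the graph must change within the current block. Each block contains at most one sleep, and the call consists of whole blocks. This proves the claim.

**Step 3: The lucky run reaches $z$.** A blank node receives a record at most $n+k\lceil n/k\rceil\le3n$ times. Every other alteration of the map destroys a stale record. The map is thus altered at most $4n$ times, the first time in the opening round.

While the map is unchanged, each move brings the agent one step closer to a blank node. Once it stands on one, the next recording alters the map. So at most $n-1$ moves follow each alteration before the next one.

Counting moves, erasures and sleeps, the run lasts at most $4n(n-1)+k+k\alpha<T_k$ rounds. It must therefore end at $z$.

By Steps 1 and 2, the lucky run has probability at least $(2k)^{-k}2^{-k}$. □

**Lemma 5 (Success of SUBSET).** *Under recurrent reachability alone, SUBSET$(z)$ reaches $z$ with probability at least $2^{-n}$.*

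*Proof.* Let $u_0\ne z$ be the starting node. Since waiting is allowed, the set of nodes that the agent could occupy never shrinks. Until it equals $A$, some arc leaves it during each block, so it grows in each block.

Hence there is a route $u_0,u_1,\dots,u_h=z$ with times $t_1<\dots<t_h$ within the call and $u_i\in N_{t_i}(u_{i-1})$. Choose one with $h$ minimal and, subject to that, with $\sum_it_i$ minimal. Its nodes are distinct.

With probability $2^{-(n-2)}$, we have $S=\{u_1,\dots,u_h\}$. We claim that the agent then follows this route. Suppose it has done so as far as $u_{i-1}$. If it saw some $u_j$ with $j>i$ as an out-neighbor in a round $t\le t_i$, there would be a route with fewer moves. If it saw $u_i$ before round $t_i$, there would be a route with a smaller sum of times. So it waits until round $t_i$ and then moves to $u_i$. □

*Proof of Theorem 1.* Each trial starts at the beginning of a block. It runs SUBSET with probability $2^{-n}$, so by Lemma 5 it succeeds with probability at least $4^{-n}$, whatever happened before.

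Suppose now that $\alpha\beta\le1-\varepsilon$, and let $k=\lceil4K/\varepsilon\rceil$. Since $T_k\le4n^2+(k+1)\alpha$, the number of changes during any $T_k$ rounds is at most
$$\beta T_k+4\le4\beta n^2+(1-\varepsilon)k+5\le k.$$
If $k\le n$, Lemma 4 shows that each trial succeeds with probability at least $2^{-k}(4k)^{-k}=(8k)^{-k}$. If $k>n$, the same bound holds because $(8k)^{-k}\le4^{-n}$. Also $k\log_2(8k)\le CK\log_2K$.

In both regimes of (1), each trial therefore succeeds with conditional probability at least $p=2^{-C\Lambda}$. The scheduled length of a trial is independent of the past, and its mean is at most
$$\sum_{j\ge1}2^{-j}\big(4n^2+(j+1)\alpha\big)+2^{-n}n\alpha\le4(n^2+\alpha).$$
The expected number of trials is at most $1/p$. Including the initial wait, the expected time is at most $\alpha+4(n^2+\alpha)/p$. Since $\Lambda\ge2$, this is at most $\bar H$ for a suitable $C$. □

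## C Appendix: Analysis for NAV-ELIM

*Proof of Theorem 3.* For the upper bounds we may assume $T\ge n$, since otherwise $R(T)\le n\le\bar H$.

**Step 1: The clean event.** At most $\lceil\log_2T\rceil$ phases can begin. Draw the samples for every arm and phase in advance, independently of navigation. Let $\mathcal E$ be the event that $|\hat\mu_j(a)-\mu(a)|\le2^{-j}$ for all these pairs. There are at most $T^2$ pairs. By Hoeffding's inequality, each fails with probability at most $2T^{-4}$. The complement of $\mathcal E$ thus contributes at most $2/T$ to the expected regret.

**Step 2: Learning cost.** On $\mathcal E$, arm $a^*$ is never deactivated, and an arm with $\Delta(a)>4\cdot2^{-j}$ does not survive phase $j$. So a suboptimal arm $a$ takes part only in phases $j\le\log_2(8/\Delta(a))$. It is sampled $O(\log T/\Delta(a)^2)$ times, which gives the first term of (3). Treating arms with $\Delta(a)\le\sqrt{n\log T/T}$ separately bounds the same cost by $O(\sqrt{nT\log T})$.

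**Step 3: Navigation cost.** Condition on the samples. They determine the list of calls to NAV, and by Theorem 1 each call has expected length at most $\bar H$.

Every phase involves a suboptimal arm. On $\mathcal E$, the number of calls is therefore at most $1+2\sum_{a\ne a^*}\log_2(8/\Delta(a))$. It is also at most $1+n\lceil\log_2T\rceil$. This proves (3) and the upper bound in (4).

**Step 4: Lower bound.** In Theorem 2, give reward $1$ to $z$ and reward $0$ to all other arms. These rewards reveal nothing about the graph, so $R^*(T)\ge\frac12\min\{T,L\}$.

The static complete graph is also admissible. On it the problem is an ordinary bandit, for which every policy has expected regret at least $\frac1{20}\min\{T,\sqrt{nT}\}$ on some Bernoulli instance [15, Theorem 5.1 and its proof]. Taking the larger of the two bounds proves (4). □

*Proof of Corollary 2.* Since $R^*$ is nondecreasing in $\beta$, we may replace $\beta$ by $\min\{\beta,1/2\}$ and take $\varepsilon=1/2$. The stated condition is equivalent to $K\log K=O(\log n)$, and hence to $\Lambda=O(\log n)$.

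If it holds, then $\bar H$ is polynomial, and (4) gives $R^*(T)=o(T)$ for a large enough polynomial $T$. If it fails, then $\Lambda/\log n\to\infty$ along a subsequence. For any polynomially bounded $T$, (4) gives $R^*(T)\ge cT$ for all large $n$ in that subsequence. □

## D Appendix: Spectral Conditions and Wider Views

*Proof of Proposition 1.* Use the tower of Case 1, whose pool has $q\ge n/4$ nodes. For every node $u$ and pool node $v$, we have $M_t(u,v)\ge1/n$. Hence
$$M_t=(q/n)\mathbf 1\pi^\top+(1-q/n)Q_t,$$
where $\pi$ is uniform on the pool and $Q_t$ is stochastic. A left eigenvector of $M_t$ with eigenvalue $\lambda\ne1$ has entries summing to zero. It is therefore a left eigenvector of $(1-q/n)Q_t$, and $|\lambda|\le3/4$.

Between consecutive rounds, only the rows of the old and new keys can change. Each switches between the uniform distributions on two nested sets of sizes $q+1$ and $q+2$. Each row difference has squared norm $1/((q+1)(q+2))$. The Frobenius norm then gives $\|M_t-M_{t-1}\|_2\le\sqrt2/(q+1)\le6/n$. □

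*Proof of Proposition 2.* (a) In round $t$, choose a spanning tree of $G_t$ directed toward $z$, by a rule that depends only on $G_t$ and $z$. Let $s(v)$ be the size of the subtree rooted at $v$. At $v\ne z$, the agent moves to the parent of $v$ with probability $s(v)/(n-1)$ and otherwise stays.

Restrict this transition matrix to $A\setminus\{z\}$. The column of each node $v$ sums to
$$1-\frac{s(v)}{n-1}+\frac{s(v)-1}{n-1}=1-\frac1{n-1}.$$
The initial distribution is entrywise at most the all-ones vector. So the probability of avoiding $z$ for $t$ rounds is at most $(n-1)e^{-t/(n-1)}$. Summing the minimum of this bound and $1$ over $t$ gives $O(n\log n)$.

(b) Replace each branch of the tower by a directed path of $r$ nodes, each with arcs to the pool. The center points to the first node of the path, and the key arc leaves from its last node. That last node is at distance at least $r$ from every node outside the path. The agent can therefore see whether a path is the key only while standing on it.

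Say that the agent inspects a branch whenever it stands on its path. Each visit still inspects at most one branch, so the proofs of Lemmas 1–3 apply unchanged. Take
$$\tau=2n,\quad\ell=\lceil n/5\rceil,\quad b_0=1,\quad m=22,\quad b=1200m,\quad d=\Big\lfloor\frac n{4(br+1)}\Big\rfloor.$$
The sequence is $(1,1/n)$-admissible by (5). We have $2\tau/\ell+2\le m$, and (6) holds. For $r\le cn$, the construction fits in $n$ nodes, $d\ge1$, and $d=\Omega(n/r)$. Lemma 3 completes the proof. □
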